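\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mh}{\hat m}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\dn}[1]{\|#1\|_{\A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\title{Sharp Error Constants for Bounded Variation Regression\\
from a Stable Sequence with Non-Atomic Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a univariate regression function $m$, whose total
variation is below a known constant $\alpha$, can be estimated from an
individual stable sequence with bounded responses and an unknown
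non-atomic limiting distribution $\mu$. The squared $L_2(\mu)$ error is
compared with two quantities that the estimator does not know: the
interval discrepancy $D_n$ of the residuals and the interval discrepancy
$\Gamma_n$ of the design.

If $m$ is absolutely continuous on the quantile scale of $\mu$, with
variation $V$ on that scale, then least squares under the variation
constraint has error at most
\[
(1+o(1))\left\{(\alpha-V/3)\,D_n+(\alpha-V)^2\,\Gamma_n\right\}.
\]
We show that no consistent measurable scheme can lower either coefficient
at even one such pair $(\mu,m)$, and that the same is true for sample
paths of stationary mixing processes. For general $m$ in the class, the
best coefficient of $D_n$ is given by a local modulus of continuity and is
again attained by least squares. We evaluate it whenever $m$ has no
singular continuous part on the quantile scale.
\end{abstract}

\section{Introduction}

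A regression function can be attached to a single numerical sequence
$(x_1,y_1),(x_2,y_2),\ldots$ without any probability model. Morvai,
Kulkarni and Nobel \cite{MKN} call such a sequence stable if its
frequencies and response averages over intervals converge. Their first
theorem concerns consistent estimation of the limiting regression function
when the responses are bounded and a bound $\alpha$ on its variation is
supplied. Their second shows that consistency is out of reach if the
variation is only known to be finite.

Both theorems are qualitative. It is natural to ask how accurate an
estimate can be, and what is lost by supplying a generous value of
$\alpha$. The answer cannot be a rate in $n$, since a stable sequence may
settle arbitrarily slowly. One can, however, compare the error at time $n$
with the extent to which the sequence has settled by then. This is
measured by the largest normalized sum $D_n$ of residuals over an interval,
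and by the largest error $\Gamma_n$ in the frequency of an interval. An
elementary argument gives squared error of order
$\alpha D_n+\alpha^2\Gamma_n$. One might hope that a better scheme would
use $\alpha$ only as a safeguard, and would be much more accurate when the
regression function is constant or smooth.

We show that this cannot happen, and we find the exact limit. Suppose for
the moment that the limiting design is uniform on $[0,1]$, and that $m$ is
absolutely continuous with $V=\int_0^1|m'|<\alpha$. Then the best
coefficients of $D_n$ and $\Gamma_n$ that a consistent scheme can
guarantee at $m$, over stable sequences with bounded responses, are
\[
\alpha-V/3 \qquad\mbox{and}\qquad (\alpha-V)^2 .
\]
These are pointwise statements. A consistent scheme cannot improve on them
at a single $m$, however much accuracy it gives up elsewhere. Constrained
least squares attains them at all such $m$ simultaneously. Among these
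functions the constants are the hardest to estimate.

Earlier work in this setting concerns consistency. Nobel, Morvai and
Kulkarni \cite{NMK} treat densities of individual sequences, and Yakowitz,
Gy\"orfi, Kieffer and Morvai \cite{YGKM} treat ergodic processes under a
known Lipschitz bound. Adams and Nobel \cite{AN} and Nobel \cite{N} rule
out universal consistency for ergodic processes. Our lower bound borrows
from these negative results, and from \cite{MKN}, the idea of letting the
data imitate one alternative after another.

Least squares with a total variation penalty, and its description by a taut
string, were studied by Mammen and van de Geer \cite{MvdG} and Davies and
Kovac \cite{DK}. For independent Gaussian errors, Guntuboyina, Lieu,
Chatterjee and Sen \cite{GLCS} show that the constrained estimate has risk
$O(n^{-2/3})$, and nearly parametric risk at suitable step functions when
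the constraint is well tuned. Moduli of continuity are classical
benchmarks in statistics \cite{DL} and for ill-posed problems on compact
sets \cite{I}. Cai and Low \cite{CL} use a local modulus to measure the
difficulty of an individual convex function. In isotonic estimation,
Marshall's lemma \cite{M} says that fitting does not increase the uniform
error of the cumulative data. Lemma \ref{marshall} below is an asymptotic
substitute for that lemma under a variation constraint, and it is the
reason no constant factor is lost. We know of no earlier determination of
error constants for stable sequences or for general ergodic data.

Section 2 describes the setting and Section 3 states the results. The
three theorems are proved in Sections 4, 5 and 6.

\section{The Deterministic Setting}

Let $\A$ be the family of all intervals of $\R$, including points and
unbounded intervals. For a finite signed measure $\sigma$ put
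$\dn{\sigma}=\sup_{A\in\A}|\sigma(A)|$. Write $V(g:J)$ for the total
variation of a function $g$ on an interval $J$, and $V(g)$ for its
variation on its whole domain. Fix $\alpha>0$ and let
\[
\F(\alpha)=\{m:\R\to\R \;:\; V(m)<\alpha\}.
\]
Given a sequence $(x_i,y_i)$, a distribution $\mu$ and a bounded
measurable function $m$, define
\[
\hmu_n(A)=\frac1n\sum_{i=1}^n I\{x_i\in A\},\quad
\hnu_n(A)=\frac1n\sum_{i=1}^n y_iI\{x_i\in A\},\quad
\nu(A)=\int_A m\,d\mu .
\]
As in \cite{MKN}, the sequence is {\em stable} with limiting distribution
$\mu$ and limiting regression $m$ if $\hmu_n(A)\to\mu(A)$ and
$\hnu_n(A)\to\nu(A)$ whenever $A$ is a half-line $(-\infty,t]$ or a point.
Let $\Omega_b(\mu,m)$ consist of those stable sequences for which
$\sup_i|y_i|<\infty$. The {\em residual} and {\em design discrepancies}
are
\[
D_n=\sup_{A\in\A}\Big|\frac1n\sum_{i=1}^n (y_i-m(x_i))I\{x_i\in A\}\Big|,
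\qquad
\Gamma_n=\dn{\hmu_n-\mu}.
\]
We will often use the following variant of Koksma's inequality.

\begin{lem}\label{koksma}
Let $J$ be an interval and $w=\inf_J|g|+V(g:J)<\infty$. For every finite
signed measure $\sigma$,
\[
\Big|\int_J g\,d\sigma\Big|\le w\,\dn{\sigma}
\qquad\mbox{and}\qquad
\Big|\int_J g^2\,d\sigma\Big|\le w^2\,\dn{\sigma}.
\]
\end{lem}

\pf Fix $t\in J$ and write $g=g(t)+g_1-g_2$, where $g_1,g_2$ are
non-decreasing, vanish at $t$, and have variations summing to $V(g:J)$.
Since $g_i=\int_0^\infty(I\{g_i>r\}-I\{g_i<-r\})\,dr$, the function $g$ is
a signed mixture of indicators of subintervals of $J$, of total weight at
most $|g(t)|+V(g:J)$. Intervals are closed under intersection, so $g^2$ is
such a mixture with the squared weight. Now integrate and optimize over
$t$. $\Box$

\begin{prop}\label{basic}
If $m\in\F(\alpha)$, then $\Gamma_n$, $\dn{\hnu_n-\nu}$ and $D_n$ tend to
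zero along every sequence in $\Omega_b(\mu,m)$.
\end{prop}

\pf Let $M$ bound $|y_i|$. The usual Glivenko--Cantelli argument, applied
to the positive measures $\hmu_n$ and $\hnu_n+M\hmu_n$, gives the first
two assertions. It needs no assumption on the variation of $m$. By Lemma
\ref{koksma}, $D_n\le\dn{\hnu_n-\nu}+(\sup|m|+\alpha)\Gamma_n$. $\Box$

\medskip
By Proposition 1 of \cite{MKN}, almost every path of a stationary ergodic
process $(X_i,Y_i)$ with bounded $Y_i$ lies in $\Omega_b(\mu,m)$, where
$\mu$ is the law of $X_1$ and $m(x)=E(Y_1|X_1=x)$.

Functions of bounded variation on $(0,1)$ will be taken right-continuous
and extended to $[0,1]$ by continuity. For such a function $g$ we write
$dg=dg^+-dg^-$ for its Stieltjes measure, $\|g\|_2$ for its norm in
$L_2(0,1)$, and $\dn{g}$ for $\dn{g(s)\,ds}$. Thus $\dn{g}$ is the
oscillation of a primitive of $g$.

Suppose that $\mu$ is non-atomic, with distribution function $F$ and
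quantile function $Q$, so that $F(Q(s))=s$. The {\em profile} of
$m\in\F(\alpha)$ is the right-continuous modification $u$ of $m\circ Q$.
It satisfies $V(u)\le V(m)$, and $m=u\circ F$ almost everywhere with
respect to $\mu$. Whenever we speak of a profile we use the version
$m=u\circ F$ in the definition of $D_n$.

\medskip\noindent
{\bf Remark 1.} By Lemma \ref{koksma}, any other version of bounded
variation changes $D_n$ by $O(\Gamma_n)$. So does replacing $D_n$ by
$\dn{\hnu_n-\nu}$. The optimal coefficient of $D_n$ found below is
therefore unaffected by these choices.

\section{Statement of Principal Results}

A {\em scheme} $\Phi$ is a sequence of Borel maps
$\phi_n:\R\times(\R^2)^n\to\R$. Its error is
\[
L_n=\int\big(\phi_n(x:(x_1,y_1),\ldots,(x_n,y_n))-m(x)\big)^2\mu(dx).
\]
Call $\Phi$ {\em consistent} if $L_n\to0$ in probability for every
stationary ergodic process with bounded responses and regression function
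in $\F(\alpha)$. This is implied by convergence along all the corresponding
stable sequences, so our lower bound covers that requirement as well.

Let $\mh_n$ minimize $\sum_{i\le n}(y_i-f(x_i))^2$ subject to
$V(f)\le\alpha$. The fitted values are a Euclidean projection onto a closed
convex set. To be definite, take $\mh_n$ to be the right-continuous step
function with these values that jumps only at sample points other than the
smallest. This scheme uses nothing but $\alpha$ and the data. It is
consistent by Proposition \ref{basic} and Lemma \ref{crude} below.

For a profile $u$ with $V(u)<\alpha$ define
\begin{equation}\label{defc}
c(u)=\lim_{\delta\downarrow0}\ \sup\left\{\frac{\|g\|_2^2}{\dn{g}}\;:\;
0<\dn{g}\le\delta,\ V(u+g)<\alpha\right\},
\qquad b(u)=(\alpha-V(u))^2 .
\end{equation}

\begin{thm}\label{upper}
Let $\mu$ be non-atomic and let $m\in\F(\alpha)$ have profile $u$. Along
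every sequence in $\Omega_b(\mu,m)$ the error of $\mh_n$ satisfies
\[
L_n\le(c(u)+o(1))\,D_n+(26\alpha^2+o(1))\,\Gamma_n .
\]
If $u$ is continuous, then
\[
L_n\le(c(u)+o(1))\,D_n+(b(u)+o(1))\,\Gamma_n .
\]
\end{thm}

Neither $c(u)$ nor $b(u)$ can be reduced at any such pair $(\mu,m)$. In
the next theorem, mixing is meant in the sense of ergodic theory.

\begin{thm}\label{lower}
Let $\Phi$ be any consistent scheme, let $\mu$ be non-atomic, and let
$m\in\F(\alpha)$ have profile $u$. There is a stationary mixing process
$(X_i,Y_i)$, with $X_1\sim\mu$, bounded responses and regression function
$m$, such that with probability one
\begin{itemize}
\item[(a)] $L_n/D_n\to c(u)$ and $\Gamma_n/D_n\to0$ along some subsequence,
and
\item[(b)] $L_n/\Gamma_n\to b(u)$ and $D_n/\Gamma_n\to0$ along some
subsequence.
\end{itemize}
In particular, (a) and (b) hold for some individual sequence in
$\Omega_b(\mu,m)$.
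\end{thm}

To evaluate $c(u)$, write $V(u)=V_a+V_j+V_s$, where $V_a=\int_0^1|u'|$,
$V_j$ is the sum of the absolute jumps, and $V_s$ is the variation of the
singular continuous part.

\begin{thm}\label{formula}
If $V(u)<\alpha$, then
\[
\alpha-\tfrac13V_a-V_s\ \le\ c(u)\ \le\ \alpha-\tfrac13V_a .
\]
In particular $0<c(u)\le\alpha$, and $c(u)=\alpha-\frac13\int_0^1|u'|$
when $u$ has no singular continuous part.
\end{thm}

Say that a scheme {\em achieves} a pair of real numbers $(c,b)$ at
$(\mu,m)$ if $L_n\le(c+o(1))D_n+(b+o(1))\Gamma_n$ along every sequence in
$\Omega_b(\mu,m)$. The three theorems give the following.

\begin{cor}
Let $\mu$ be non-atomic and let $m\in\F(\alpha)$ have profile $u$.
\begin{itemize}
\item[(i)] The least first coordinate of a pair achieved at $(\mu,m)$ by a
consistent scheme is $c(u)$.
\item[(ii)] If $u$ is continuous, some consistent scheme achieves $(c,b)$
at $(\mu,m)$ if and only if $c\ge c(u)$ and $b\ge b(u)$. If $u$ is
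absolutely continuous, these conditions read
\[
c\ge\alpha-V(u)/3,\qquad b\ge(\alpha-V(u))^2 .
\]
\end{itemize}
The single scheme $\mh_n$ attains all of these optima.
\end{cor}

\noindent
{\bf Remark 2.} At a constant function the optimal pair is
$(\alpha,\alpha^2)$. The cost of the prior bound is thus paid in full on
the simplest targets, and it is unbounded as $\alpha\to\infty$. This is a
quantitative counterpart of the negative result in \cite{MKN}.

\medskip\noindent
{\bf Remark 3.} The extremal perturbations in (\ref{defc}) have three
parts. Smooth pieces of $u$ become staircases, which contributes $2/3$ per
unit of variation. Jumps are split in two, which contributes $1$ per unit.
The unused variation $\alpha-V(u)$ goes into a spike at the edge of the
design, which also contributes $1$ per unit.

\medskip\noindent
{\bf Remark 4.} As in the positive result of \cite{MKN}, no particular
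bound on the responses is prescribed. The process in Theorem \ref{lower}
has $|Y_i-m(X_i)|\le2\alpha+1$, and smaller constants may be possible for
responses confined to a given range. We do not determine the best
coefficient of $\Gamma_n$ for discontinuous profiles, or the best
constants when $\mu$ has atoms. When $V_s>0$ we prove that $c(u)$ is
optimal but do not give it in closed form.

\section{Proof of Theorem \ref{upper}}

By convexity, the estimate satisfies
\begin{equation}\label{vi}
\sum_{i=1}^n(y_i-\mh_n(x_i))(f(x_i)-\mh_n(x_i))\le0
\qquad\mbox{whenever } V(f)\le\alpha .
\end{equation}

\begin{lem}\label{crude}
For any data, any distribution $\mu$ and any $m\in\F(\alpha)$, put
$g=\mh_n-m$ and $w=4\alpha+D_n$. Then
\[
\sup|g|\le2\alpha+D_n,\qquad \int g^2d\hmu_n\le wD_n,\qquad
\int g^2d(\mu-\hmu_n)\le w^2\Gamma_n .
\]
\end{lem}

\pf Taking $f=\mh_n\pm1$ in (\ref{vi}) gives $|\int g\,d\hmu_n|\le D_n$.
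Since $V(g)\le2\alpha$, the first bound follows. Taking $f=m$ gives
$\int g^2d\hmu_n\le n^{-1}\sum_i(y_i-m(x_i))g(x_i)$. The other two bounds
now follow from Lemma \ref{koksma}. $\Box$

\begin{lem}\label{lsc}
Let $u$ and $g_n$ have bounded variation on $J=(a,b)\subseteq(0,1)$, and
let $g_n\to0$ in $L_2(J)$. Then
\[
V(u+g_n:J)\ge V(u:J)+|g_n(a+)|+|g_n(b-)|-o(1).
\]
\end{lem}

\pf It suffices to consider subsequences along which $g_n\to0$ almost
everywhere. Choose points of convergence $t_0<\cdots<t_p$ in $J$ such that
$\sum_i|u(t_i)-u(t_{i-1})|$, $u(t_0)$ and $u(t_p)$ are within $\epsilon$
of $V(u:J)$, $u(a+)$ and $u(b-)$ respectively. Sum the absolute increments
of $u+g_n$ along $a+,t_0,\ldots,t_p,b-$. This gives the claim up to
$3\epsilon$. $\Box$

\medskip
The next lemma is the main step. It converts the error of the least
squares fit, with negligible loss, into a perturbation allowed in
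(\ref{defc}). We use the bound $c(u)\le\alpha$ from Theorem \ref{formula},
whose proof relies only on Lemmas \ref{koksma}, \ref{lsc} and
\ref{twothirds}.

\begin{lem}\label{marshall}
Let $V(u)<\alpha$, $V(f_n)\le\alpha$ and $V(v_n-u)\to0$. Let $R_n$ be
Lipschitz functions on $[0,1]$ such that, with $\lambda_n=\max|R_n|$,
\begin{equation}\label{kkt}
R_n(0)=R_n(1)=0,\qquad -\int R_n\,df_n=\alpha\lambda_n .
\end{equation}
If $\dn{f_n+R_n'-v_n}\le\delta_n$, where $0<\delta_n\to0$, then
$\|f_n-v_n\|_2^2\le(c(u)+o(1))\delta_n$.
\end{lem}

\pf We drop the index $n$. Let $g=f-v$, and choose a primitive $G$ of $g$
such that $W=G+R$ satisfies $|W|\le\delta/2$. Since $|\int_0^1g|\le\delta$
and $V(g)$ is bounded, $g$ is uniformly bounded. Lemma \ref{koksma} then
gives $\int g\,dW=O(\delta)$. On the other hand, by (\ref{kkt}),
\[
\int g\,dW=\|g\|_2^2-\int R\,df+\int R\,dv
\ \ge\ \|g\|_2^2+\lambda(\alpha-V(v)).
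\]
As $V(v)\to V(u)<\alpha$, there is a constant $C>0$ such that, for large
$n$,
\begin{equation}\label{order}
\lambda\le C\delta,\qquad \|g\|_2^2\le C\delta .
\end{equation}
Because $V(f)\le\alpha$, condition (\ref{kkt}) forces $R=-\lambda$ almost
everywhere for $df^+$, and $R=\lambda$ almost everywhere for $df^-$.
Therefore
\begin{equation}\label{contact}
G\ge\lambda-\delta/2\ \ (df^+\mbox{-a.e.}),\qquad
G\le\delta/2-\lambda\ \ (df^-\mbox{-a.e.}),\qquad
|G|\le\delta/2+\lambda .
\end{equation}

The oscillation of $G$ may exceed $\delta$. We reduce it by subtracting a
smooth function and then truncating. Fix a small $\epsilon>0$. Choose a
smooth $\psi$ with compact support in $(0,1)$, with $|\psi|\le1$ and
$\int\psi\,du\ge V(u)-\epsilon^2$. Equivalently,
\begin{equation}\label{psi}
\int(1-\psi)\,du^++\int(1+\psi)\,du^-\le\epsilon^2 .
\end{equation}
Put $K=G-\lambda\psi$ and $\kappa=K'=g-\lambda\psi'$. Then
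\[
u+\kappa=f-\rho,\qquad\mbox{where } \rho=v-u+\lambda\psi'
\ \mbox{ and }\ V(\rho)\to0 .
\]
Let $\ell=(\frac12+\epsilon)\delta$ and $U=\{K>\ell\}$. By
(\ref{contact}), $df^-(U)=0$. On $U$ we have
$\epsilon\delta<\lambda(1-\psi)\le C\delta(1-\psi)$, so (\ref{psi}) gives
$du^+(U)\le C\epsilon$. Since $d\kappa=df-du-d\rho$, it follows that
\[
d\kappa^-(U)\le C\epsilon+o(1).
\]
At $0$ and $1$ we have $|K|=|W|<\ell$. Hence $K=\ell$ at both ends of each
component $(a,b)$ of $U$, and $\kappa(a+)\ge0\ge\kappa(b-)$. Consequently
\[
V(\kappa I_{[a,b)})=\kappa(a+)-\kappa(b-)+|d\kappa|(a,b)
=2\,d\kappa^-(a,b).
\]
Let $\kappa_1$ be the sum of $\kappa I_{[a,b)}$ over the components. It is
almost everywhere the derivative of $(K-\ell)^+$, a function with values
in $[0,2\lambda]$ that vanishes at $0$ and $1$. Summing over the
components, and then integrating by parts, we get
\[
V(\kappa_1)\le2C\epsilon+o(1),\qquad
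\|\kappa_1\|_2^2\le2\lambda V(\kappa_1)\le(4C^2\epsilon+o(1))\delta .
\]
Reversing all signs gives the same bounds for the part $\kappa_2$ of
$\kappa$ carried by $\{K<-\ell\}$.

The function $g^*=\kappa-\kappa_1-\kappa_2$ is the derivative of $K$
truncated to $[-\ell,\ell]$. Also
$\|\kappa\|_2^2=\|g\|_2^2+o(\delta)$ by (\ref{order}). Thus
\[
\dn{g^*}\le(1+2\epsilon)\delta,\qquad
V(u+g^*)\le\alpha+4C\epsilon+o(1),
\]
\[
\|g\|_2^2\le\|g^*\|_2^2+(8C^2\epsilon+o(1))\delta .
\]
Let $\theta=5C\epsilon/(\alpha-V(u))$, which is less than one for small
$\epsilon$. By convexity of the variation, $V(u+(1-\theta)g^*)<\alpha$ for
large $n$. Applying (\ref{defc}) to $(1-\theta)g^*$ yields
\[
\limsup_n\frac{\|g\|_2^2}{\delta}
\le\frac{1+2\epsilon}{1-\theta}\,c(u)+8C^2\epsilon .
\]
Now let $\epsilon\to0$. $\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{upper}:}
We first pass to ranks. Let $z_1<\cdots<z_r$ be the distinct values among
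$x_1,\ldots,x_n$. Put $s_0=0$ and $s_j=\hmu_n(-\infty,z_j]$. For
$s\in[s_{j-1},s_j)$ let
\[
f_n(s)=\mh_n(z_j),\qquad u_n(s)=m(z_j)=u(F(z_j)),
\]
and let $\bar y_n(s)$ be the mean of those $y_i$, $i\le n$, with $x_i=z_j$.
Then
\[
\int(\mh_n-m)^2d\hmu_n=\|f_n-u_n\|_2^2,\qquad \dn{\bar y_n-u_n}=D_n .
\]
Set $R_n(s)=\int_0^s(\bar y_n-f_n)$. By (\ref{vi}),
$\int(h-f_n)\,dR_n\le0$ for every step function $h$ with $V(h)\le\alpha$
that jumps only at the $s_j$. The choices $h=f_n\pm1$ give $R_n(1)=0$. If
$\lambda_n=\max|R_n|>0$, let $h$ have a single jump, of size $\alpha$ and
suitable sign, at a point $s_j$ where the maximum is attained. This gives
$-\int R_n\,df_n\ge\alpha\lambda_n$, and the reverse inequality is clear.
So (\ref{kkt}) holds, and $f_n+R_n'=\bar y_n$.

Both $s_{j-1}$ and $s_j$ are within $\Gamma_n$ of $F(z_j)$, because $\mu$
is non-atomic. Therefore $e_n=u_n-u$ satisfies
\begin{equation}\label{en}
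|e_n(s)|\le|du|([s-\Gamma_n,s+\Gamma_n]),\qquad
\int_0^1|e_n|\le2\alpha\Gamma_n .
\end{equation}
Note that $\Gamma_n>0$. Apply Lemma \ref{marshall} with $v_n=u$ and
$\delta_n=D_n+2\alpha\Gamma_n$. Together with the first bound of Lemma
\ref{crude}, it gives
\begin{align*}
\|f_n-u_n\|_2^2&\le\|f_n-u\|_2^2+2\int|f_n-u_n|\,|e_n|\\
&\le(c(u)+o(1))D_n+(2\alpha^2+8\alpha^2+o(1))\Gamma_n .
\end{align*}
By the last bound of Lemma \ref{crude}, passing from $\hmu_n$ to $\mu$ adds
at most $(16\alpha^2+o(1))\Gamma_n$. This proves the first assertion.

Now let $u$ be continuous. Then $\sup|e_n|\to0$ by (\ref{en}). Choose
integers $N_n\to\infty$ with $N_n\sup|e_n|\to0$. Divide $(0,1)$ into at
most $N_n$ intervals, on each of which
$\int|e_n|\le2\alpha\Gamma_n/N_n$, and let $\bar e_n$ equal the mean of
$e_n$ on each interval. Then
\[
V(\bar e_n)\to0,\qquad
\dn{e_n-\bar e_n}\le8\alpha\Gamma_n/N_n,\qquad
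\|e_n-\bar e_n\|_2^2\le\|e_n\|_2^2=o(\Gamma_n).
\]
Apply Lemma \ref{marshall} with $v_n=u+\bar e_n$ and
$\delta_n=D_n+8\alpha\Gamma_n/N_n$. Since $u_n-v_n=e_n-\bar e_n$, the
triangle inequality in $L_2$ yields
\begin{equation}\label{insample}
\int(\mh_n-m)^2d\hmu_n\le(c(u)+o(1))D_n+o(\Gamma_n).
\end{equation}

It remains to pass from $\hmu_n$ to $\mu$ with the right constant. Fix
$\epsilon>0$ and choose $0=t_0<\cdots<t_p=1$ such that each
$a_j=V(u:[t_{j-1},t_j])$ is at most $\epsilon$. Partition $\R$ into the
intervals $J_j=F^{-1}([t_{j-1},t_j))$, $j<p$, and
$J_p=F^{-1}([t_{p-1},1])$. Put $h_{n,j}=V(\mh_n:J_j)-a_j$.

By Lemma \ref{crude}, $\mh_n\circ Q\to u$ in $L_2(0,1)$. Hence
$\inf_{J_j}|\mh_n-m|\to0$, and Lemma \ref{lsc} gives $h_{n,j}\ge-o(1)$.
As $\sum_jh_{n,j}\le\alpha-V(u)$, we have
$\sum_jh_{n,j}^2\le b(u)+o(1)$. Moreover
$V(\mh_n-m:J_j)\le h_{n,j}+2a_j$. Applying Lemma \ref{koksma} on each
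$J_j$,
\begin{align*}
\frac1{\Gamma_n}\int(\mh_n-m)^2d(\mu-\hmu_n)
&\le\sum_j(h_{n,j}+2a_j)^2+o(1)\\
&=\sum_jh_{n,j}^2+4\sum_ja_jV(\mh_n:J_j)+o(1)\\
&\le b(u)+4\epsilon\alpha+o(1).
\end{align*}
Since $\epsilon$ is arbitrary, this and (\ref{insample}) prove the second
assertion. $\Box$

\section{Proof of Theorem \ref{lower}}

The process is built in stages. At stage $k$ a small fraction of the
observations is altered, in a direction set by a slowly changing random
sign. While the sign is positive, the data imitate a process with a
different regression function in $\F(\alpha)$, and a consistent scheme
must eventually follow that function. The negative sign cancels the
alteration on average, so that $\mu$ and $m$ are preserved exactly.

Let $B=2\alpha+1$. A {\em state} is a pair $(S,Z)\in(0,1)\times[-B,B]$.
It represents the observation
\[
X=Q(S),\qquad Y=u(S)+Z=m(X)+Z .
\]
Note that $S=F(X)$. A random state is {\em balanced} if $S$ is uniform and
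$E(Z|S)=0$. In that case $X\sim\mu$ and $E(Y|X)=m(X)$.

A {\em move} with parameters $(\eta,q,g)$ is a pair of Markov kernels
$M^+,M^-$ on states. Here $q$ is a probability density on $(0,1)$ that is
bounded away from zero, and $V(u+g)<\alpha$. For every balanced input we
require that
\begin{itemize}
\item[(i)] each kernel changes the state with probability at most $\eta$;
\item[(ii)] the output of $\frac12(M^++M^-)$ is balanced;
\item[(iii)] in the output of $M^+$, $S$ has density $q$ and
$E(Z|S)=g(S)$.
\end{itemize}
We use moves of two kinds.

\medskip\noindent
{\em Response moves.} Let $V(u+g)<\alpha$ and $0<\dn{g}\le1$. Then
$V(g)\le2\alpha$, and by Lemma \ref{koksma},
\begin{equation}\label{small}
\sup|g|\le B,\qquad \|g\|_2^2\le2B\dn{g}.
\end{equation}
The kernel $M^\pm$ keeps $S$, and with probability $|g(S)|/B$ it replaces
$Z$ by $\pm B\sgn g(S)$. Properties (i)--(iii) hold with $q=1$ and
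$\eta=\int|g|/B$. By (\ref{defc}) and (\ref{small}), we can make $\eta$
arbitrarily small while $\|g\|_2^2/\dn{g}$ is arbitrarily close to $c(u)$.

\medskip\noindent
{\em Design moves.} Let $0<h<\alpha-V(u)$ and
$\epsilon,\gamma\in(0,\frac12)$. States with $S\ge2\gamma$ are kept. Any
other state is replaced by a fresh one, as follows.
\begin{itemize}
\item Under $M^+$, with probability $\epsilon$, take $S$ uniform on
$(0,\gamma)$ and $Z=h$.
\item Under $M^-$, with probability $1-\epsilon$, take $S$ uniform on
$(0,\gamma)$ and $Z=-\epsilon h/(1-\epsilon)$.
\item Under either kernel, with the remaining probability, take $S$ uniform
on $(\gamma,2\gamma)$ and $Z=0$.
\end{itemize}
Properties (i)--(iii) hold with $\eta=2\gamma$ and $g=hI_{(0,\gamma)}$.
The density $q$ equals $2\epsilon$ on $(0,\gamma)$, $2-2\epsilon$ on
$[\gamma,2\gamma)$, and $1$ elsewhere. Hence
\begin{equation}\label{design}
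\|g\|_2^2=h^2\gamma,\qquad \dn{gq}=2\epsilon h\gamma,\qquad
\dn{q-1}=(1-2\epsilon)\gamma .
\end{equation}

\medskip
We now construct stationary processes $\zeta^k=(\zeta^k_i)_{i\ge1}$ of
balanced states, and non-random times $n_k$. Let $U^k_i$, $k\ge0$,
$i\ge1$, be independent uniform variables on $(0,1)$. Set
$\zeta^0_i=(U^0_i,0)$ and $n_0=1$.

At stage $k\ge1$ choose a move $M_k^\pm$ whose parameters
$(\eta_k,q_k,g_k)$ satisfy $\eta_k\le2^{-k}/n_{k-1}$. For odd $k$ take a
response move with $\|g_k\|_2^2/\dn{g_k}$ within $1/k$ of $c(u)$. For even
$k$ take a design move with $\epsilon=1/(2k)$ and
$h=(1-1/k)(\alpha-V(u))$. Realize the kernels as measurable functions of a
state and a uniform variable, and define a test process by
\[
\tilde\zeta^k_i=M_k^+(\zeta^{k-1}_i,U^k_i).
\]
Each process in the construction is a coordinatewise function of the
variables $U^j_i$ and of independent stationary mixing Markov chains. So
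the test process is stationary and ergodic. By (iii), its observations have
regression function $(u+g_k)\circ F\in\F(\alpha)$, and their design
distribution is bounded below by a positive multiple of $\mu$. Since
$\Phi$ is consistent, its estimates from these observations converge to
$(u+g_k)\circ F$ in $L_2(\mu)$, in probability.

Compute $L_n,D_n,\Gamma_n$ from the test process, but relative to the
original pair $(\mu,m)$. The convergence just noted, and the
Glivenko--Cantelli argument of Proposition \ref{basic} applied to the
states, show that
\begin{equation}\label{limits}
(L_n,D_n,\Gamma_n)\ \to\
\big(\|g_k\|_2^2,\ \dn{g_kq_k},\ \dn{q_k-1}\big)
\quad\mbox{in probability.}
\end{equation}
Let $\tau_k=k^{-1}\max\{\dn{g_kq_k},\dn{q_k-1}\}>0$. Choose $n_k>n_{k-1}$
so that, outside an event $A_k$ of probability at most $2^{-k}$, all three
quantities are within $\tau_k$ of their limits at time $n_k$.

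Let $(\xi^k_i)_{i\ge1}$ be a stationary symmetric Markov chain on
$\{+,-\}$ that switches with probability $1/(3n_k)$. Take it independent
of all the uniform variables and of the other chains. Complete stage $k$
by setting
\[
\zeta^k_i=M_k^{\xi^k_i}(\zeta^{k-1}_i,U^k_i).
\]
These states are balanced by (ii).

Since $\sum_k\eta_k<\infty$, property (i) and the Borel--Cantelli lemma
show that, for each $i$, the states $\zeta_i^k$ are almost surely constant
for large $k$. Call the final value $\zeta_i$. It is balanced, by bounded
convergence. It is also a fixed measurable function of
$\big((U^k_i)_{k\ge0},(\xi^k_i)_{k\ge1}\big)$. A countable product of
mixing stationary processes is mixing, as one checks on events involving
finitely many factors. Thus the observations represented by $(\zeta_i)$
form a stationary mixing process with design distribution $\mu$, regression
function $m$ and bounded responses.

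Let $A_k'$ be the event that some stage after the $k$th changes one of the
first $n_k$ states. Then
\[
P(A_k')\le n_k\sum_{j>k}\frac{2^{-j}}{n_{j-1}}\le2^{-k}.
\]
So almost surely only finitely many of the events $A_k\cup A_k'$ occur.
The events $E_k=\{\xi^k_1=\cdots=\xi^k_{n_k}=+\}$ are independent, and each
has probability at least $1/3$. Almost surely they occur for infinitely
many odd $k$ and for infinitely many even $k$.

On $E_k\setminus(A_k\cup A_k')$ the first $n_k$ final states coincide with
those of the $k$th test process, so $L_{n_k},D_{n_k},\Gamma_{n_k}$ are
within $\tau_k$ of the limits in (\ref{limits}). The odd values of $k$ give
(a). By (\ref{design}), the even values give (b). $\Box$

\section{Proof of Theorem \ref{formula}}

The factor $1/3$ comes from the following inequality.

\begin{lem}\label{twothirds}
Let $g$ have bounded variation on $J=(a,b)$, and suppose that
$|\int_Ag|\le\delta$ for all subintervals $A$. Let $\sigma\ne0$ and
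$w(s)=g(s)+\sigma s$. Then
\[
\int_Jg^2\le\tfrac23\,\delta\,V(w:J)
+\tfrac43\,\delta\,\big(|g(a+)|+|g(b-)|\big).
\]
\end{lem}

\pf By symmetry take $\sigma>0$. By mollifying on a slightly smaller
interval, and slightly enlarging $\delta$, we may assume that $g$ is smooth
on $[a,b]$ and that $p=-g$ has a primitive $H$ with $0<H\le\delta$ there.
Note that $p'=\sigma-w'$, and put $\beta=|p(a)|+|p(b)|$. Integration by
parts gives
\begin{equation}\label{first}
\int p^2\le\delta\beta-\sigma\int H+\delta\int(w')^+ .
\end{equation}
Let $r=\sqrt{2\sigma H}$ and $z=\sgn(p)(|p|-r)^+$. The function $z$ is
Lipschitz. Where $z\ne0$ we have
\[
z'=\sigma(1-|p|/r)-w'\le-w' .
\]
Hence $z'\le(w')^-$ almost everywhere, and
\[
\int zp=-\big[z(\delta-H)\big]_a^b+\int(\delta-H)z'
\le\delta\beta+\delta\int(w')^- .
\]
Since $p^2\le r^2+2zp$ pointwise, it follows that
\begin{equation}\label{second}
\int p^2\le2\sigma\int H+2\delta\beta+2\delta\int(w')^- .
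\end{equation}
Add twice (\ref{first}) to (\ref{second}) and divide by three. $\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{formula}:}
Fix $\epsilon\in(0,\frac13)$. Call $J=[a,b]\subset(0,1)$ {\em nearly
linear} if the slope $\sigma_J=(u(b)-u(a))/|J|$ is nonzero and
\[
|du-\sigma_J\,ds|(J)\le\epsilon|\sigma_J||J| .
\]
For such an interval,
\begin{equation}\label{linear}
|\sigma_J||J|\le|du|(J)\le(1+\epsilon)|\sigma_J||J| .
\end{equation}
By Lebesgue's differentiation theorem, for almost every $s$ with
$u'(s)\ne0$, all sufficiently short intervals around $s$ are nearly linear.
Vitali's covering theorem therefore provides a finite disjoint family $\J$
of nearly linear intervals with
\begin{equation}\label{vitali}
\sum_{J\in\J}|du|(J)\ge V_a-\epsilon .
\end{equation}
We may require the intervals to avoid a given finite set, and their
endpoints to be continuity points of $u$ in a given set of full measure.

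\medskip\noindent
{\em Upper bound.} Take $g_n$ such that $f_n=u+g_n$ has $V(f_n)<\alpha$,
$\delta_n=\dn{g_n}\to0$, and $\|g_n\|_2^2/\delta_n\to c(u)$. By
(\ref{small}), $\|g_n\|_2\to0$, so we may assume that $g_n\to0$ almost
everywhere. Choose $\J$ so that, at the endpoints of its intervals, every
$g_n$ is continuous and $g_n\to0$. For $J\in\J$ we have
$g_n+\sigma_Js=f_n-(u-\sigma_Js)$. Lemmas \ref{twothirds} and \ref{lsc}
then give
\begin{align*}
\delta_n^{-1}\int_Jg_n^2
&\le\tfrac23V(f_n:J)+\epsilon V(u:J)+o(1)\\
&\le V(f_n:J)-(\tfrac13-\epsilon)V(u:J)+o(1).
\end{align*}
Let $J'=(a,b)$ be one of the finitely many complementary intervals. There
$g_n$ has a primitive bounded in absolute value by $\delta_n/2$.
Integration by parts and Lemma \ref{lsc} give
\begin{align*}
\delta_n^{-1}\int_{J'}g_n^2
&\le\tfrac12\big\{V(f_n:J')+V(u:J')+|g_n(a+)|+|g_n(b-)|\big\}\\
&\le V(f_n:J')+o(1).
\end{align*}
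Summing over all the intervals and using (\ref{vitali}), we obtain
$c(u)\le\alpha-(\frac13-\epsilon)(V_a-\epsilon)$. Now let $\epsilon\to0$.

\medskip\noindent
{\em Lower bound.} Take $\epsilon$ so small that
$h=\alpha-V(u)-2\epsilon\alpha>0$. Let $T$ be a finite set of jump points
of $u$ whose jumps $\beta_t$ satisfy
$\sum_{t\in T}|\beta_t|\ge V_j-\epsilon$, and choose $\J$ to avoid $T$.
For small $\delta>0$ define $g_0$ on the following disjoint blocks, and
let it vanish elsewhere.
\begin{enumerate}
\item On $(0,\delta/h)$ put $g_0=h$. This contributes $h\delta$ to
$\|g_0\|_2^2$ and increases the variation of $u$ by at most $h$.
\item For $t\in T$ let $r=2\delta/|\beta_t|$. Put $g_0=\beta_t/2$ on
$[t-r,t)$ and $g_0=-\beta_t/2$ on $[t,t+r)$. This contributes
$|\beta_t|\delta$. It replaces the atom of $du$ at $t$ by two atoms of half
the size, so it does not increase the variation.
\item Divide $J\in\J$ into the least number of equal cells whose length
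$r$ satisfies $|\sigma_J|r^2/8\le\delta$. On the cell with midpoint $s_0$
put $g_0(s)=\sigma_J(s_0-s)$. The contribution of $J$ is
\[
\frac{\sigma_J^2r^2|J|}{12}=\big(\tfrac23+o(1)\big)|\sigma_J||J|\,\delta
\qquad(\delta\to0).
\]
On $J$ the measure $du$ is replaced by $du-\sigma_J\,ds$ together with
atoms of total mass $|\sigma_J||J|$. By (\ref{linear}) the variation
increases by at most $\epsilon|du|(J)$.
\end{enumerate}
Altogether $V(u+g_0)\le\alpha-\epsilon\alpha$.

The primitive $G_0(s)=\int_0^sg_0-\delta$ vanishes between the blocks. It
lies in $[0,\delta]$ on blocks with $\beta_t>0$ or $\sigma_J>0$, and in
$[-\delta,0]$ on all other blocks, including the first. Choose a smooth
$\chi:[0,1]\to[0,1]$, not depending on $\delta$, which for all small
$\delta$ equals $0$ on the blocks of the former kind and $1$ on those of
the latter kind. Let $g=g_0+\delta\chi'$. Its primitive $G_0+\delta\chi$
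lies in $[0,\delta]$, so $\dn{g}\le\delta$. Moreover
$\|g\|_2\ge\|g_0\|_2$, and $V(u+g)<\alpha$ for small $\delta$. By
(\ref{linear}) and (\ref{vitali}),
\[
c(u)\ \ge\ h+(V_j-\epsilon)+\frac23\cdot\frac{V_a-\epsilon}{1+\epsilon}.
\]
As $\epsilon\to0$, the right side tends to
$\alpha-V(u)+V_j+\frac23V_a=\alpha-\frac13V_a-V_s$. $\Box$

\end{document}
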